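# The Reliable Facility Location Problem: Lower Bounds, and the Exact Approximation Threshold for Uniform Failure Probability at Least 0.95

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the metric reliable facility location problem with uniform failures, each open facility fails independently with probability $p$. Shen, Zhan, and Zhang rounded a linear relaxation of this problem to within a factor of 4. We ask how far that factor can be lowered. Let $\rho(p)$ be the maximum, over integers $k\ge1$, of the root $\gamma$ of $\gamma(1+2p^k)=1+2e^{-\gamma k(1-p)}$. For every fixed rational $p\in[0,1)$, the integrality gap of the relaxation is at least $\rho(p)$, and every smaller approximation factor is NP-hard to achieve. For $0.95\le p<1$, both bounds are exact: the gap equals $\rho(p)$, and a deterministic polynomial-time algorithm achieves $\rho(p)+\varepsilon$. We do not prove exactness for smaller $p$. We also show that the scenario-based relaxation has an unbounded gap for every $p\in(0,1)$ and is #P-hard to solve exactly.

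*Key words:* reliable facility location; integrality gap; hardness of approximation; LP rounding

## 1. Introduction

Facility location models balance the cost of opening facilities against the cost of serving clients from them. In the uncapacitated facility location problem (UFLP), each client needs only its nearest open facility. When facilities can fail, the client also depends on its second nearest facility, its third, and so on.

Shen et al. (2011) study this situation as the uncapacitated reliable facility location problem (URFLP). For metric costs and a common failure probability $p$, they obtain a 4-approximation by rounding a linear program with one assignment level per backup facility. The URFLP inherits the lower bound 1.463 of the UFLP through the case $p=0$. That bound says nothing about a given positive failure probability.

We give a bound for each $p$. Write $q=1-p$, let $\rho_k$ be the unique root $\gamma$ of

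$$\gamma(1+2p^k)=1+2e^{-\gamma kq},\tag{1}$$

and put $\rho(p)=\max_{k\ge1}\rho_k$. The maximum exists because $1<\rho_k\le1+2e^{-kq}$.

**Table 1. Values of the Lower Bound**

| $p$ | 0 | 0.1 | 0.2 | 0.3 | 0.5 | 0.7 | 0.9 | 0.95 |
|---|---|---|---|---|---|---|---|---|
| $\rho(p)$ | 1.463 | 1.335 | 1.243 | 1.175 | 1.107 | 1.056 | 1.017 | 1.008 |

We show that $\rho(p)$ is a lower bound on the integrality gap and, unless P = NP, on the approximation factor. Our main result is that neither bound can be raised when $p\ge0.95$. To our knowledge, this is the first exact approximation threshold for the metric problem at a positive failure probability. The range $p<0.95$ remains open.

The difficulty is that no backup is final. A rounding can lose cost at every distance scale around a client, while our examples use up the whole factor $\rho(p)$ at a single scale. Losses at all other scales must therefore be fully repaid. We partition the fractional solution into clusters of unit mass and use a dichotomy. If a client's nearby mass lies in few clusters, the number of nearby open facilities has small variance. If it lies in many clusters, these supply many backups at about three times the distance.

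Section 2 discusses earlier work, and §3 states the model. The lower bounds are proved in §4, together with negative answers to two questions of Shen et al. about their scenario-based model. The matching algorithm is in §5, and §6 concludes.

## 2. Literature Review

Reliability models with a common failure probability were introduced by Snyder and Daskin (2005). Cui et al. (2010) and Shen et al. (2011) allow site-dependent probabilities. Byrka et al. (2018) study $k$-median objectives that weight a client's successive nearest facilities.

For the UFLP, Guha and Khuller (1999) proved the lower bound $\rho(0)$, and Li (2013) gave a 1.488-approximation. The difference was closed recently. The $k$-median rounding of OpenAI (2026) yields the factor $\rho(0)+\varepsilon$, as noted by Byrka et al. (2026), and Hajiaghayi et al. (2026) removed the $\varepsilon$. These analyses bound the distance to the nearest open facility. We do not use them.

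In fault-tolerant facility location, each client is assigned a prescribed number of facilities. Guha et al. (2003) obtain a factor of 2.41 with weighted assignments, and Byrka et al. (2010) obtain 1.7245 without weights. Rybicki and Byrka (2014) study how approximability depends on the smallest requirement. None of these bounds depends on a failure probability.

Our lower bounds combine the two-distance metric of Guha and Khuller with the multiple-cover gadget of Barman et al. (2021), which develops Feige (1998) and Dudycz et al. (2020). Barman et al. settle the maximization of concave coverage functions, including $1-p^N$, in a setting without distances or opening costs.

Our algorithm also has known ingredients. We scale the LP solution as in Byrka and Aardal (2010), and extract clusters of unit mass in the manner of Yan and Chrobak (2015) and Hajiaghayi et al. (2016). The order of extraction modifies the rule of Chudak and Shmoys (2003), with the larger of two sampled distances in place of the average distance. The last phase is a form of pipage rounding (Ageev and Sviridenko 2004). The main new component is the analysis in §5.3.

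## 3. Formulations

Let $F$ and $D$ be the sets of facilities and clients. They lie in a metric space with distances $c_{ij}$, and may share locations. Facility $i$ costs $f_i\ge0$ to open. Client $j$ has demand $d_j\ge0$ and per-unit penalty $r_j\ge0$. After the failures, each client uses its nearest operational facility or pays the penalty, whichever is cheaper.

Let $B_j(t)=\{i\in F:c_{ij}\le t\}$. The expected cost of opening $S\subseteq F$ is

$$\sum_{i\in S}f_i+\sum_j d_j\int_0^{r_j}p^{|S\cap B_j(t)|}\,dt .$$

With its penalty variables eliminated, the relaxation (URFLP-IP-II-P) of Shen et al. is

$$
\begin{aligned}
\text{(LP)}\quad\text{minimize}\quad&\sum_i f_iy_i+\sum_jd_j\sum_{k\ge1}qp^{k-1}\Big[\sum_ic_{ij}x_{ij}^k+r_j\Big(1-\sum_ix_{ij}^k\Big)\Big]\\
\text{subject to}\quad&\sum_ix_{ij}^k\le1,\qquad\sum_kx_{ij}^k\le y_i\le1,\qquad x\ge0,
\end{aligned}
$$

where $x_{ij}^k=0$ for $k>|F|$. Its *integrality gap at $p$* is the supremum, over instances with failure probability $p$, of the optimal cost divided by the LP value.

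Let $\psi$ be the piecewise linear function on $[0,\infty)$ that equals $p^k$ at each integer $k$. It is nonincreasing, and

$$\psi(s+1)=p\,\psi(s),\qquad p^s\le\psi(s)\le e^{-qs}.\tag{2}$$

**Proposition 1.** *For fixed $y$, the minimum of (LP) over $x$ is*

$$\sum_if_iy_i+\sum_jd_j\int_0^{r_j}\psi\big(y(B_j(t))\big)\,dt .$$

**Proof.** Put $X_k(t)=\sum_{i\in B_j(t)}x_{ij}^k$. The bracket in (LP) is at least $\int_0^{r_j}(1-X_k(t))\,dt$. The numbers $X_k(t)$ lie in $[0,1]$ and sum to at most $y(B_j(t))$. The weights $qp^{k-1}$ are nonincreasing and sum to one, so $\sum_kqp^{k-1}(1-X_k(t))\ge\psi(y(B_j(t)))$. Equality holds when the levels are filled in order of distance, using only facilities with $c_{ij}<r_j$. □

## 4. Lower Bounds: Uniform Probabilities

Fix $p\in[0,1)$ and $k$ with $\rho_k=\rho(p)$, and abbreviate this value by $\rho$. Put

$$f=2qe^{-\rho kq},\qquad L=fk+1+2p^k .$$

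The convex function $fs+1+2e^{-qs}$ has its minimum at $s=\rho k$. By (1),

$$fs+1+2e^{-qs}\ge\rho L\qquad\text{for all }s\ge0.\tag{3}$$

The instances in §§4.1 and 4.2 are specified by an adjacency relation between clients and facilities. Adjacent pairs are at distance 1 and other client–facility pairs are at distance 3. Two clients, or two facilities, are at distance 2. This is a metric. All clients have equal demand, the total demand is 1, and all penalties are 3.

A client with $N$ adjacent open facilities pays $1+2p^N$ per unit of demand. Opening nothing costs 3, so an optimal solution spends at most 2 on opening. To obtain rational data, replace $f$ by a close rational number. This changes all costs by a factor arbitrarily close to one.

### 4.1. Integrality Gap

**Theorem 1.** *For every $p\in[0,1)$, the integrality gap of (LP) is at least $\rho(p)$.*

**Proof.** Let $n\ge h\ge k$. Take $n$ facilities, each of cost $fh/n$. Take one client for each sequence of $h$ facilities, adjacent to the entries of that sequence.

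Set $y_i=k/h$ for all $i$. The opening cost is $fk$. At most a fraction $h^2/n$ of the sequences have a repeated entry, and every other client has mass $k$ at distance 1. By Proposition 1, the LP value is at most $L+2h^2/n$.

Let $S$ be optimal and put $s=h|S|/n\le2/f$. A client has no more adjacent open facilities than its sequence has positions with an entry in $S$. Hence $S$ costs at least $fs+1+2(1-qs/h)^h$. As $h\to\infty$, the last power tends to $e^{-qs}$ uniformly on $[0,2/f]$. Take $n=h^3$ and apply (3). □

### 4.2. Hardness of Approximation

An instance of $h$-ary label cover consists of a regular $h$-uniform hypergraph $(V,E)$, a label set $\Sigma$, and maps $\phi_{e,v}:\Sigma\to\{1,\dots,R\}$ for $v\in e\in E$. A labeling $\lambda:V\to\Sigma$ satisfies $e$ *strongly* if the $h$ values $\phi_{e,v}(\lambda(v))$ are all equal. It satisfies $e$ *weakly* if some two of them are equal.

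We use Proposition 3.2 of Barman et al. (2021). For all $h\ge2$ and $\delta>0$, there is a constant $R$ for which the following cases are NP-hard to distinguish.

- YES: some labeling strongly satisfies every edge.
- NO: no labeling weakly satisfies more than a fraction $\delta$ of the edges.

**Theorem 2.** *For every fixed rational $p\in[0,1)$ and $\varepsilon>0$, it is NP-hard to approximate the metric URFLP with uniform failure probability $p$ within $\rho(p)-\varepsilon$.*

**Proof.** Let $h>k$. The facilities are the pairs $(v,\lambda)\in V\times\Sigma$, each of cost $fk/|V|$. The clients are the tuples $(e,T_1,\dots,T_R)$, where $e\in E$ and each $T_a$ is a $k$-subset of $e$. Such a client is adjacent to $(v,\lambda)$ if $v\in e$ and $v\in T_{\phi_{e,v}(\lambda)}$. The instance has polynomial size.

In the YES case, open $(v,\lambda(v))$ for every $v$. Each client has exactly $k$ adjacent open facilities, so the cost is $L$.

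In the NO case, let $S$ be optimal and put $s=k|S|/|V|\le2/f$. Let $S_v$ be the set of labels opened at $v$, and let $n_e=\sum_{v\in e}|S_v|$. By regularity, the average of $n_e$ is $hs/k$.

Call $e$ *bad* if the sets $\phi_{e,v}(S_v)$, $v\in e$, are not pairwise disjoint. Choose a uniformly random label from each nonempty $S_v$. For any $M>0$, this weakly satisfies a bad edge with $n_e\le M$ with probability at least $1/M^2$. Together with Markov's inequality, this bounds the fraction of bad edges by

$$\xi=\delta M^2+\frac{2h}{fkM}.$$

Suppose $e$ is not bad. Let $m_a$ be the number of open facilities $(v,\lambda)$ with $v\in e$ and $\phi_{e,v}(\lambda)=a$. All of them belong to one vertex, which lies in a random $T_a$ with probability $k/h$. For a random client of $e$, independence and Jensen's inequality give

$$\mathbb E\,p^N=\prod_a\Big(1-\frac kh+\frac kh\,p^{m_a}\Big)\ge\Big(1-\frac{qk}h\Big)^{n_e}.$$

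Averaging over the edges and using convexity, we find that $S$ costs at least

$$fs+1+2(1-qk/h)^{hs/k}-2\xi .$$

Choose $h$ large, then $M$ large, and then $\delta$ small. By (3), the cost exceeds any prescribed number below $\rho L$. □

### 4.3. Scenario-Based Relaxation

Shen et al. (2011, §6) suggest rounding the LP relaxation of their scenario-based model, and ask whether it can be solved in polynomial time. In that relaxation, a client may use up to $y_i$ of each operational facility in each scenario.

Consider one client with unit demand and penalty $r$, at the same location as $m$ facilities. Let $I_i$ indicate that facility $i$ is operational. The relaxation becomes

$$\min_{y\in[0,1]^m}\ \sum_if_iy_i+r\,g(y),\qquad g(y)=\mathbb E\Big(1-\sum_iy_iI_i\Big)^+.\tag{4}$$

**Proposition 2.** (i) *For each fixed $p\in(0,1)$, the integrality gap of (4) is $\Omega(m)$.* (ii) *For $p=1/2$, computing an optimal solution of (4) together with its value is #P-hard.*

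**Proof.** (i) Let $m\ge2/q$, $f_i=1$, and $r=e^{qm/8}$. Set $y_i=2/(qm)$. By the Chernoff bound, $g(y)\le e^{-qm/8}$, so (4) is at most $2/q+1$. An integral solution either opens more than $qm/(16\ln(1/p))$ facilities or pays an expected penalty of at least $e^{qm/16}$.

(ii) The function $g$ is the maximum, over families $\mathcal A$ of subsets, of $2^{-m}\sum_{A\in\mathcal A}(1-y(A))$. Thus the polytope $\{(y,t):y\in[0,1]^m,\ g(y)\le t\le1\}$ is defined by inequalities of polynomial encoding length.

An oracle for (4) minimizes any linear function over this polytope. The case $r\le0$ is trivial. A negative $f_i$ is handled by replacing it with zero and afterwards raising $y_i$ to one. By the equivalence of optimization and separation (Grötschel et al. 1988), we can test membership, and hence compute $g(y)$ exactly by bisection.

For positive integers $w_i\le W$, we have $2^mWg(w/W)=\sum_A(W-w(A))^+$. Subtracting this from the same expression for $W+1$ counts the sets $A$ with $w(A)\le W$. Counting knapsack solutions is #P-hard. □

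Dyer and Stougie (2006) discuss the #P-hardness of general two-stage linear programs.

## 5. Approximation Algorithm: Failure Probability at Least 0.95

Throughout this section, $0<q\le1/20$ and $\ell=\ln(1/p)$.

### 5.1. Properties of the Bound

For $\gamma>1$, define

$$\eta=\frac{\gamma-1}2,\qquad\nu=\frac{\ell-\gamma q}{q^2},\qquad\Psi(Z)=\gamma\,\psi(Z/\gamma).$$

The power series of $\ell$ gives

$$\tfrac12+\tfrac q3\le\nu+2\eta/q\le\tfrac12+0.35q.\tag{5}$$

**Lemma 1.** $1+0.158q+0.06q^2<\rho(p)<1+0.164q$.

**Proof.** Put $x=\gamma kq$ and

$$H_k=e^{-x}-\gamma p^k=e^{-x}\big(1-\gamma e^{-\nu qx/\gamma}\big).$$

By (1), $\rho_k-\gamma$ has the sign of $H_k-\eta$. If $\nu>0$, the inequalities $1-t\le e^{-t}\le1-t+t^2/2$ give

$$e^{-x}\big(\nu x-2\eta/q-q\nu^2x^2/2\big)\le H_k/q\le e^{-x}(\nu x-2\eta/q).$$

First let $\eta=0.082q$. Then $0<\nu\le0.3535$ by (5). For every $k$,

$$H_k/q\le\max_xe^{-x}(0.3535x-0.164)=0.3535\,e^{-1-0.164/0.3535}<0.0818 .$$

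This proves the upper bound.

Next let $\eta=0.079q+0.03q^2$. Then $0.342+0.27q\le\nu\le0.357$. Since $\gamma q<0.06$, some $k$ has $x\in[1.43,1.49]$. The unimodal function $e^{-x}(0.342x-0.158)$ exceeds $0.0792$ at both ends of this interval. Also, $e^{-x}(0.27x-0.06-0.357^2x^2/2)>0.04$ on the interval. Hence $H_k/q>0.0792+0.04q>\eta/q$. □

From now on, fix $\gamma\in[\rho(p),\,1+0.164q]$. Lemma 1 and (5) give

$$0.079q+0.03q^2\le\eta\le0.082q,\qquad0<\nu\le0.342+0.29q,\qquad\nu q\le4.43\eta.\tag{6}$$

**Lemma 2.** *For all $Z,Q\ge0$,*

$$e^{-qZ-q^2Q/2}-\Psi(Z)\le\eta\,e^{-1.402\,qQ}.$$

**Proof.** First let $Q=0$. The left side is convex between consecutive multiples of $\gamma$. At these multiples it is at most $\eta$, because $\gamma\ge\rho(p)$.

In general, put $m=Q/(2\nu)$. The left side equals $p^me^{-q(Z-m\gamma)}-\Psi(Z)$. Suppose $m$ is an integer. If $Z\ge m\gamma$, then $\Psi(Z)=p^m\Psi(Z-m\gamma)$, and the first case bounds the left side by $\eta p^m$. If $Z<m\gamma$, then $q\le\ell/\gamma$ gives $p^me^{q(m\gamma-Z)}\le p^{Z/\gamma}\le\Psi(Z)$, so the same bound holds.

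The left side is convex in $m$, so it is at most $\eta\psi(m)\le\eta e^{-qm}$ for all real $m\ge0$. Finally, $1/(2\nu)\ge1.402$ by (6). □

### 5.2. The Algorithm

Let $y$ be an optimal solution of (LP).

**Phase 1**

- Open the facilities in $F_1=\{i:\gamma y_i\ge1\}$.
- Give every other facility $i$ the mass $\gamma y_i<1$.

**Phase 2**

While the remaining mass is at least one, do the following.

- For each client $j$, collect the nearest unit of remaining mass. Take facilities one at a time, so that only the last one may be taken in part.
- View this unit as a probability distribution. Its *key* is $M_j+\mathbb E\max\{X,X'\}$, where $M_j$ is its largest distance from $j$, and $X,X'$ are the distances from $j$ of two independent samples.
- Remove the unit with the smallest key. It is the next *cluster*, and its client is the *center*.

The mass left at the end forms one *incomplete* cluster. Pad it to unit mass with a dummy facility that costs nothing and lies in no ball.

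Let $z_n(i)$ be the share of facility $i$ in cluster $n$, and define

$$\Phi=\sum_{i\in F_1}f_i+\sum_{n,i}f_iz_n(i)+\sum_jd_j\int_0^{r_j}p^{|F_1\cap B_j(t)|}\prod_n\big(1-q\,z_n(B_j(t))\big)\,dt .$$

This is the expected cost of drawing one facility independently from each cluster, if a facility drawn twice could count twice. It is affine in each cluster and computable in polynomial time. The next phase removes the possibility of repeated draws.

**Phase 3**

Process the facilities in order of the last cluster that contains them. When processing $b$, call the other clusters containing $b$ *early*.

*Step 1.* In each early cluster, move all mass outside $b$ onto one of its other facilities, chosen to minimize $\Phi$.

*Step 2.* While two early clusters have positive shares $\alpha,\alpha'$ of $b$, change these shares to $(\alpha+\alpha',0)$ or $(0,\alpha+\alpha')$, whichever gives the smaller $\Phi$. In each cluster, the other facility receives the rest of the unit.

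*Step 3.* Suppose an early cluster still contains $b$. Let $a$ be its other facility, and let $\alpha'$ be the share of $b$ in its last cluster. Change the early share of $b$ to $0$ or $1-\alpha'$, whichever gives the smaller $\Phi$, with $a$ receiving the rest. In the second case, exchange the share $\alpha'$ of $a$ in the early cluster with the share $\alpha'$ of $b$ in the last cluster.

When all facilities have been processed, concentrate each cluster in turn on one of its facilities, chosen to minimize $\Phi$. Open these facilities, ignoring the dummy.

**Lemma 3.** *The algorithm returns a set whose cost is at most the value of $\Phi$ after Phase 2.*

**Proof.** We maintain two properties: each processed facility lies in at most one cluster, and the shares of unprocessed facilities are unchanged. In Phase 2, each cluster exhausts all but at most one of its facilities. So when $b$ is processed, every other facility of an early cluster has already been processed. The three steps therefore preserve both properties. They are feasible because the shares of $b$ sum to less than one.

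Step 1, the first part of Step 3, and the final choices do not increase $\Phi$, since $\Phi$ is affine in each cluster. For the other operations, fix a ball and let $\iota_i$ indicate that facility $i$ lies in it.

In Step 2, let $a,a'$ be the other facilities of the two clusters. Along the shares $(\alpha+t,\alpha'-t)$, the product of the two cluster factors has quadratic coefficient $-q^2(\iota_b-\iota_a)(\iota_b-\iota_{a'})\le0$. Thus $\Phi$ is concave in $t$, and one endpoint is no worse than the current point.

In the exchange of Step 3, the masses of the two clusters in the ball change from $(\theta,\theta')$ to $(\iota_b,\theta+\theta'-\iota_b)$. The product of their factors changes by $-q^2(\iota_b-\theta)(\iota_b-\theta')\le0$. The opening cost does not change.

At the end, the clusters are concentrated on distinct facilities, and $\Phi$ is the cost of the solution. □

### 5.3. Analysis

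Put $\beta=11/8$, $\tau=e^{-\beta q}$, and $\pi_n=(1-\tau)\tau^{n-1}$ for $n\ge1$. These weights sum to one. From $1-\tau\ge\beta q(1-\beta q/2)$ and (6), we have

$$\tau\ge14/15,\qquad(1-\tau)\,\eta\ge q^2/9.4 .\tag{7}$$

The next two lemmas concern a sequence $\theta_1,\theta_2,\dots\in[0,1]$ with finitely many nonzero terms. It will be the sequence of cluster masses in a ball. Write

$$s_n=\sum_{l\ge n}\theta_l,\qquad\chi_n=\mathbf 1[\theta_n>0]+s_n^2-\theta_n^2\ \ge0 .$$

**Lemma 4.** *If $s_1\le1$, then $\sum_n\tau^{n-1}\chi_n\ge9.4\sum_{n<l}\theta_n\theta_l$.*

**Proof.** It suffices to treat $\tau=14/15$. Let $T$ be the left side, let $P=\sum_{n<l}\theta_n\theta_l$, and put $\mu(s)=\min\{10s^2,1-s^2\}$. We prove $T\ge9.4P+\mu(s_1)$ by induction on the position of the last nonzero term. The zero sequence gives equality.

Let $T',P'$ be the same quantities for $\theta_2,\theta_3,\dots$, and write $s=s_1$, $x=s_2$. Then $T=\chi_1+\tau T'$ and $P=P'+\theta_1x$. Since $P'\le x^2/2$, the induction hypothesis gives

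$$\tau T'\ge9.4P'-x^2/3+\tau\mu(x).$$

If $\theta_1=0$, then $T-9.4P\ge\frac23x^2+\frac{14}{15}\mu(x)\ge\mu(x)$.

If $\theta_1>0$, then $\chi_1=1+2\theta_1x+x^2$, and

$$T-9.4P\ge1-7.4\,sx+\tfrac{121}{15}x^2+\tfrac{14}{15}\mu(x).$$

Minimize the right side over $x$ for each branch of $\mu$. The first branch gives at least $1-0.79s^2$, and the second at least $\frac{29}{15}-1.92s^2$. Both are at least $1-s^2$. □

**Lemma 5.** *Let $v\ge0$ be an integer with $s_{v+1}<1$. Then*

$$\prod_n(1-q\theta_n)-\Psi(s_1)\le\eta\Big[\sum_{n\le v}\pi_n(1-\theta_n^2)-\sum_{n>v}\pi_n(2-\chi_n)\Big].\tag{8}$$

**Proof.** Write $Z=s_1$, $s=s_{v+1}$, $Q=\sum_{n\le v}\theta_n^2$, and $Q'=\sum_{n>v}\theta_n^2\le s^2$.

For a given $Q$, the sum $\sum_{n\le v}\pi_n\theta_n^2$ is largest when the first terms are filled to one. Convexity of $\tau^x$ then gives $1-\sum_{n\le v}\pi_n\theta_n^2\ge\tau^Q$. Apply Lemma 4 to the terms after position $v$, and use (7). The right side of (8) is at least

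$$U=\eta\big(\tau^Q-3\tau^v\big)+\tau^vq^2(s^2-Q')/2 .$$

If $v=0$, then $\Psi(Z)=1+2\eta-qs$. The product is at most $1-qs+q^2(s^2-Q')/2$ by the Bonferroni inequality, so (8) holds.

Now let $v\ge1$. The product is at most $A=\exp(-qZ-q^2(Q+Q')/2)$, so it suffices to prove $A-\Psi(Z)\le U$. Put $u=q(Z-\beta Q)$.

*Case 1: $u>1$.* Write $a=qQ$ and $b=qv$. Then $q\sum_{n\le v}\theta_n\ge0.95+\beta a$, so $a>0$. By the Cauchy–Schwarz inequality, $ab\ge(0.95+\beta a)^2$. Hence

$$\beta(b-a)\ge1.24/a+3.59+a .$$

Since $e^{-1.24/a}\le a/(1.24e)$,

$$3e^{-\beta(b-a)}\le0.025\,ae^{-a}\le1-e^{-0.027a}.$$

Therefore $U\ge\eta(e^{-\beta a}-3e^{-\beta b})\ge\eta e^{-1.402a}$, and Lemma 2 applies.

*Case 2: $u\le1$.* By (2), $\Psi(Z)\ge\gamma\exp(-qZ-\nu q^2Z/\gamma)$. Use $e^t\ge1+t$, and then the bounds $\nu q\le4.43\eta$ and $q/2\ge4.43\beta\eta$ from (6). This gives

$$\frac{A-\Psi(Z)}A\le-2\eta+\nu q^2Z-\frac{q^2(Q+Q')}2\le\eta(4.43u-2)-\frac{q^2Q'}2 .$$

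Define $w$ by $e^{-w}=\tau^v/A$. Since $\tau^Q/A\ge e^u$, it suffices to show

$$3e^{-w}-\frac{q^2}{2\eta}\big[Q'+e^{-w}(s^2-Q')\big]\le2+e^u-4.43u .\tag{9}$$

Put $Y=\sum_{n\le v}(\beta-\theta_n-\theta_n^2/40)\ge0.35$. Then

$$w\ge q(Y-s-s^2/40)\ge-0.034 .$$

Thus the bracket in (9) is at least $0.96\,e^{-w}s^2$. As $\eta\le0.082q$, the left side of (9) is at most

$$3e^{-w}(1-1.95qs^2)\le3e^{-w'},\qquad\text{where } w'=q(Y-s+1.9s^2)>0 .$$

If $u\le0$, the right side of (9) is at least 3, and we are done.

Suppose $0<u\le1$. We have

$$u=q\Big[\sum_{n\le v}(\theta_n-\beta\theta_n^2)+s\Big]\le\frac{1+v/5.5}{20}.$$

For $\kappa\ge1$, minimizing each quadratic separately gives

$$\frac{w'-\kappa u}q\ge v\Big(\beta-\frac{(1+\kappa)^2}{4\kappa\beta-0.1}\Big)-\frac{(1+\kappa)^2}{7.6}.\tag{10}$$

Choose $\kappa$ from Table 2. In each row (10) is positive, so $w'\ge\kappa u$.

**Table 2. Choice of $\kappa$**

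| Range of $v$ | $\kappa$ | Lower bound on (10) | Upper bound on $u$ |
|---|---|---|---|
| $1\le v\le2$ | 1.18 | $0.631v-0.626$ | 0.0682 |
| $3\le v\le5$ | 2 | $0.549v-1.185$ | 0.1 |
| $v\ge6$ | 3 | $0.399v-2.106$ | 1 |

It remains to check that $3e^{-\kappa u}\le2+e^u-4.43u$. By the second-order Taylor bounds, this holds if $(1.5\kappa^2-0.5)u\le3\kappa-3.43$. That covers the first two rows.

For the third row, $3e^{-3u}\le3-3.43u$ holds at $u=0$ and $u=0.79$, and hence in between by convexity. On $[0.79,1]$, we have $3e^{-3u}<0.281$, whereas $2+e^u-4.43u\ge e-2.43>0.288$. □

We now use the metric. Fix a client $j$ and consider the clusters as they stand after Phase 2. Write $\theta_n(t)=z_n(B_j(t))$ and $Z(t)=\sum_n\theta_n(t)$.

**Lemma 6.** *For every $b\ge0$,*

$$\int_0^b\prod_n\big(1-q\theta_n(t)\big)\,dt\le\int_0^b\Psi(Z(t))\,dt .$$

**Proof.** Append infinitely many empty clusters. Let $R_n(t)$ be the mass in $B_j(t)$ of cluster $n$ and all clusters formed after it. Define

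$$\sigma_n=\min\{t:\theta_n(t)>0\},\qquad m_n=\min\{t:R_n(t)\ge1\},$$

with $\min\emptyset=\infty$. The numbers $m_n$ are nondecreasing in the order of formation. Put

$$g_n(t)=\mathbf 1[\theta_n(t)=0]+\mathbf 1[R_n(t)<1]-\min\{R_n(t),1\}^2+\theta_n(t)^2 .$$

Call $t_n=\max\{\sigma_n,m_n\}$ the *start* of cluster $n$. For $t<t_n$, we have $g_n(t)\ge0$. For $t\ge t_n$, we have $g_n(t)=\theta_n(t)^2-1\le0$.

We claim that

$$\int_0^bg_n(t)\,dt\ge0 .\tag{11}$$

For the incomplete and empty clusters, $t_n=\infty$, and the claim is clear. Otherwise, let $j'$ be the center of the cluster and $M$ its largest distance from $j'$. Every facility $i$ of the cluster satisfies $c_{ij}\le\sigma_n+M+c_{ij'}$. So the expected larger distance from $j$ of two samples is at most $\sigma_n$ plus the key of the cluster. That key was no larger than the key of $j$ at the same moment. Consequently,

$$\int_0^\infty\big(1-\theta_n(t)^2\big)dt\le\sigma_n+m_n+\int_0^\infty\big(1-\min\{R_n(t),1\}^2\big)dt .$$

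This says that $\int_0^\infty g_n\ge0$. The sign pattern of $g_n$ now gives (11).

Renumber the clusters by nondecreasing start, breaking ties by order of formation. This numbering does not depend on $t$. Fix $t$, let $v$ be the number of clusters with $t_n\le t$, and form $s_n$ and $\chi_n$ from the sequence $\theta_n(t)$.

Consider $l>v$ with $\theta_l(t)>0$. Then $R_l(t)<1$ and $t_l=m_l$. Applied to the earliest formed such cluster, this gives $s_{v+1}<1$. Moreover, a cluster formed after $l$ has start at least $m_l=t_l$, so it comes after $l$ in the new numbering. It follows that $R_n(t)\ge s_n$ for all $n>v$.

Hence $g_n(t)\le2-\chi_n$ for $n>v$. This follows from the definition when $R_n(t)<1$, and otherwise $\theta_n(t)=g_n(t)=0$. For $n\le v$, we have $g_n(t)=\theta_n(t)^2-1$. Lemma 5 therefore yields

$$\prod_n\big(1-q\theta_n(t)\big)-\Psi(Z(t))\le-\eta\sum_n\pi_ng_n(t).$$

Integrate over $[0,b]$ and apply (11). □

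**Theorem 3.** *Let $0.95\le p<1$. For the metric URFLP with uniform failure probability $p$, the integrality gap of (LP) is exactly $\rho(p)$. For each fixed rational $p$ in this range and each $\varepsilon>0$, there is a deterministic polynomial-time $(\rho(p)+\varepsilon)$-approximation algorithm, and the factor $\rho(p)-\varepsilon$ is NP-hard to achieve.*

**Proof.** The opening terms of $\Phi$ after Phase 2 sum to at most $\gamma\sum_if_iy_i$.

For a client $j$, let $N(t)=|F_1\cap B_j(t)|$. The function $p^{N(t)}\mathbf 1[t<r_j]$ is a nonnegative combination of functions $\mathbf 1[t<b]$. Also, $y(B_j(t))\le N(t)+Z(t)/\gamma$. By Lemma 6 and (2),

$$\int_0^{r_j}p^{N(t)}\prod_n\big(1-q\theta_n(t)\big)dt\le\int_0^{r_j}p^{N(t)}\Psi(Z(t))\,dt\le\gamma\int_0^{r_j}\psi\big(y(B_j(t))\big)dt .$$

By Proposition 1 and Lemma 3, the output costs at most $\gamma$ times the LP value. Taking $\gamma=\rho(p)$ bounds the integrality gap.

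For the algorithmic statement, Lemma 1 lets us choose a rational $\gamma\in[\rho(p),\,1+0.164q]$ with $\gamma\le\rho(p)+\varepsilon$. There are at most $|F|+1$ clusters. All shares arise by addition and subtraction from $1$ and the numbers $\gamma y_i$, so the running time is polynomial.

Theorems 1 and 2 supply the matching lower bounds. □

## 6. Conclusions

For every uniform failure probability, the factor 4 of Shen et al. cannot be lowered below $\rho(p)$ by rounding their relaxation, or by any polynomial-time algorithm unless P = NP. For $p\ge0.95$, their relaxation attains this limit.

We conjecture that $\rho(p)$ is the threshold for all $p$. Phases 1–3 and inequality (11) are valid for every $p$, but Lemma 5 is not. The obstacle is a ball whose remaining mass is just below one unit and is then divided among later clusters. This can cause a loss of order $q^2$, while our ordering recovers at most $\eta$, which is about $0.08q$ for small $q$. Reaching small $p$ will probably require correlating the choices of different clusters, perhaps by the iterative rounding that settled the UFLP. The threshold for site-dependent failure probabilities is another question for future work.
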